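# A short proof of the limit theorems for the continuous updating least squares estimator of tail dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Einmahl, Kiriliouk and Segers fit a parametric tail dependence model by least squares, with weights that depend on the parameter. They show that the estimator exists and is unique with probability tending to one, and that it is consistent and asymptotically normal. We prove all these assertions from one inequality and one identity. The inequality localizes the minimizers. The identity compares a minimizer with a second point: it yields the asymptotic expansion when that point is the true parameter, and uniqueness when it is another minimizer. The proof uses no second derivatives, no convexity and no implicit function theorem, and it works under a weaker smoothness condition than the original.

## 1 Introduction

Large losses often strike several markets together, and heavy rain often falls at several sites on the same day. The stable tail dependence function $\ell$ describes such joint extremes (Drees and Huang, 1998). When there are many variables, it is usually taken from a parametric family. Einmahl, Kiriliouk and Segers (2018), henceforth EKS, estimate the parameter by matching the model to an initial estimator of $\ell$ at finitely many points. Their main result, Theorems 2.1 and 2.2 in the arXiv version, gives existence, uniqueness, consistency and asymptotic normality of the resulting estimator.

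The proof in EKS builds on Einmahl et al. (2016) and is organized around the Hessian of the criterion. After the minimizers have been localized, the Hessian is computed and shown to converge uniformly. An eigenvalue perturbation bound then gives local strict convexity, and hence uniqueness. A separate expansion of the gradient gives the limit law. Kiriliouk (2018) appeals to the same uniqueness proof for parameters on the boundary.

The general theory of minimum distance estimation offers two other routes. The first goes back to work on minimum chi-square and related estimators, such as Taylor (1953) and Ferguson (1958). After localization, one differentiates the estimating equation with respect to both the parameter and the data, and applies the implicit function theorem. This is the shortest earlier route to the full result that we know of, but it delegates uniqueness and differentiability to that theorem. The second route linearizes the residual instead of the gradient (Hansen, 1982; Pakes and Pollard, 1989; Newey and McFadden, 1994, Theorem 3.2). It needs only first derivatives. However, it gives the limit law of a consistent estimator without showing that the minimizer is unique.

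Our aim is to show that the second route gives uniqueness too, at the cost of one more estimate. The residual is customarily linearized between a minimizer and the true parameter. We leave the second endpoint free, and a single identity then does the work of the Hessian argument or of the implicit function theorem. Beyond matrix algebra, the analytic tools are compactness, the vanishing of the gradient at an interior minimum, and the fundamental theorem of calculus.

The ingredients have precedents. The linearization is the one in Newey and McFadden (1994). Absorbing the derivative of the weights into a corrected Jacobian is familiar from continuously updated moment estimators (Donald and Newey, 2000). For constant weights, uniqueness is a statement about nearest points on a manifold, where Lipschitz tangent spaces are known to be the right condition (Federer, 1959; Dudek and Holly, 1994; Leobacher and Steinicke, 2020). Forneron and Zhong (2023) use products of Jacobians at two different points in place of convexity, to study optimization algorithms with fixed weights. The contribution here is to combine these ideas into one short argument that covers parameter-dependent weights. The proof invokes no result from these papers or from EKS.

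Section 2 introduces the estimator, states the theorems and discusses the smoothness condition. The proofs are in the appendix.

## 2 Inference on tail dependence parameters

### 2.1 Setup

The observations $X_1,\dots,X_n$ take values in $\mathbb R^d$ and share a distribution function with margins $F_1,\dots,F_d$. We suppose that the limit

$$
\ell(x)=\lim_{u\downarrow0}u^{-1}\,\mathbb P\bigl[1-F_j(X_{1j})\le ux_j\text{ for some }j\bigr],\qquad x\in[0,\infty)^d,
$$

exists and equals $\ell(x;\theta_0)$. Here $\{\ell(\,\cdot\,;\theta):\theta\in\Theta\}$ is a family of stable tail dependence functions indexed by $\Theta\subset\mathbb R^p$.

An initial estimator $\widehat\ell_{n,k}$ is given, where the positive sequence $k=k_n$ satisfies $k\to\infty$ and $k/n\to0$. Throughout, $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices.

### 2.2 Continuous updating weighted least squares estimator

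Fix points $c_1,\dots,c_q\in[0,\infty)^d$, with $q\ge p$, and form the column vectors

$$
L(\theta)=\bigl(\ell(c_m;\theta)\bigr)_{m=1}^q,\qquad
\widehat L_{n,k}=\bigl(\widehat\ell_{n,k}(c_m)\bigr)_{m=1}^q.
$$

The weights are symmetric positive definite $q\times q$ matrices $\Omega(\theta)$. For $y\in\mathbb R^q$ and $\theta\in\Theta$, define the residual and the criterion by

$$
D_y(\theta)=y-L(\theta),\qquad f_y(\theta)=D_y(\theta)^T\,\Omega(\theta)\,D_y(\theta).
$$

The estimator $\widehat\theta_{n,k}$ is obtained by minimizing $f_y$ over the whole of $\Theta$, with $y=\widehat L_{n,k}$.

### 2.3 Consistency and asymptotic normality

Write $\dot L(\theta)$ for the $q\times p$ Jacobian of $L$. We impose the following conditions.

- **(A1)** The map $L:\Theta\to L(\Theta)$ is a homeomorphism, and $\theta_0$ is an interior point of $\Theta$.
- **(A2)** There is a constant $\lambda_1>0$ such that, for every $\theta\in\Theta$, all eigenvalues of $\Omega(\theta)$ are at least $\lambda_1$.
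- **(A3)** On a neighbourhood of $\theta_0$, the maps $L$ and $\Omega$ are differentiable with Lipschitz derivatives. The matrix $\dot L(\theta_0)$ has rank $p$.

These are the conditions of EKS, except that they require $L$ and $\Omega$ to be twice continuously differentiable near $\theta_0$. That requirement implies the smoothness in (A3), so the two theorems below contain theirs. In particular, $\Theta$ need not be compact, and away from $\theta_0$ the map $\Omega$ need be neither continuous nor bounded.

With $\dot L_0=\dot L(\theta_0)$ and $\Omega_0=\Omega(\theta_0)$, put

$$
H=\dot L_0^T\Omega_0\dot L_0,\qquad K=H^{-1}\dot L_0^T\Omega_0.
$$

The inverse exists because $\Omega_0$ is positive definite and $\dot L_0$ has rank $p$.

**Theorem 2.1** (Existence, uniqueness and consistency). *Suppose that (A1)–(A3) hold and that $\widehat L_{n,k}\xrightarrow{p}L(\theta_0)$. On events whose probability tends to one, the criterion has exactly one minimizer $\widehat\theta_{n,k}$ in $\Theta$. Furthermore, $\widehat\theta_{n,k}\xrightarrow{p}\theta_0$.*

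Outside these events, $\widehat\theta_{n,k}$ may be defined in any measurable way.

**Theorem 2.2** (Asymptotic normality). *Suppose also that, for a possibly singular covariance matrix $\Sigma(\theta_0)$,*

$$
Z_n:=\sqrt k\,\bigl(\widehat L_{n,k}-L(\theta_0)\bigr)\xrightarrow{d}\mathcal N_q\bigl(0,\Sigma(\theta_0)\bigr).
$$

*Then*

$$
\sqrt k\,(\widehat\theta_{n,k}-\theta_0)=KZ_n+o_p(1)\xrightarrow{d}\mathcal N_p\bigl(0,M(\theta_0)\bigr),
$$

*where*

$$
M(\theta_0)=K\,\Sigma(\theta_0)\,K^T=H^{-1}\dot L_0^T\Omega_0\,\Sigma(\theta_0)\,\Omega_0\dot L_0H^{-1}.
$$

Both theorems follow from a deterministic statement.

**Proposition 2.3.** *Under (A1)–(A3), the point $y_0=L(\theta_0)$ has an open neighbourhood $U$ such that, for every $y\in U$, the function $f_y$ has exactly one minimizer $\phi(y)$ in $\Theta$. The map $\phi$ is continuous on $U$, and*

$$
\phi(y)-\theta_0=K(y-y_0)+o(\|y-y_0\|),\qquad y\to y_0. \tag{2.1}
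$$

### 2.4 The smoothness condition

**Remark 2.1.** The Lipschitz property of the derivatives is used only for uniqueness. If $L$ and $\Omega$ are merely continuously differentiable near $\theta_0$, the same proof shows that minimizers exist for $y$ near $y_0$ and that (2.1) holds uniformly over all of them.

**Remark 2.2.** For uniqueness, Lipschitz continuity cannot be relaxed to Hölder continuity of any order $\alpha\in(0,1)$. Take $\Theta=[-\tfrac12,\tfrac12]$, $\theta_0=0$, $c_1=(1,2)$, $c_2=(2,1)$, and

$$
\ell(x;\theta)=(\tfrac12+\theta)(x_1+x_2)+(\tfrac12-\theta)\max(x_1,x_2),\qquad
\Omega(\theta)=(1-|\theta|^{1+\alpha})\,I_2.
$$

Then $L(\theta)=(\tfrac52+\theta)(1,1)^T$. All the conditions hold, except that the derivative of $\Omega$ is only $\alpha$-Hölder. For $y=y_0+(\varepsilon,-\varepsilon)^T$ with $\varepsilon\ne0$, the criterion

$$
f_y(\theta)=2\,(1-|\theta|^{1+\alpha})(\varepsilon^2+\theta^2)
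$$

is continuous and even. For small $\theta\ne0$,

$$
f_y(\theta)-f_y(0)\le2\,(\theta^2-\varepsilon^2|\theta|^{1+\alpha})<0.
$$

Zero is therefore not a minimizer, and there are at least two minimizers. Taking $\varepsilon=1/k$ gives a consistent sequence $\widehat L_{n,k}$ for which uniqueness fails at every sample size.

## A Proofs

*Proof of Proposition 2.3.* Choose a closed ball $B$ of positive radius, centred at $\theta_0$ and contained in an open subset of $\Theta$ on which the smoothness in (A3) holds. On $B$, the maps $L$ and $\Omega$ and their first derivatives are bounded and Lipschitz. All limits in this proof are for $y\to y_0$.

*Existence.* The set $S_y=\{\theta\in\Theta:f_y(\theta)\le f_y(\theta_0)\}$ contains $\theta_0$ and every minimizer of $f_y$. For $\theta\in S_y$, condition (A2) gives

$$
\lambda_1\|D_y(\theta)\|^2\le f_y(\theta)\le f_y(\theta_0)\le\|\Omega_0\|\,\|y-y_0\|^2.
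$$

Since $\theta=L^{-1}(y-D_y(\theta))$ and $L^{-1}$ is continuous at $y_0$, it follows that

$$
\sup_{\theta\in S_y}\|D_y(\theta)\|\to0,\qquad \sup_{\theta\in S_y}\|\theta-\theta_0\|\to0. \tag{A.1}
$$

From now on, take $y$ so close to $y_0$ that $S_y\subset B$. The continuous function $f_y$ attains a minimum on $B$. This minimum is global, because $f_y>f_y(\theta_0)$ on $\Theta\setminus B$.

*The identity.* By the product rule, $\nabla f_y=-2\,G_yD_y$ on $B$, where $G_y$ is the $p\times q$ matrix function whose $j$th row is

$$
(\partial_jL)^T\,\Omega-\tfrac12\,D_y^T\,\partial_j\Omega. \tag{A.2}
$$

Let $s$ be any minimizer and let $t$ be any point of $S_y$. Integration along the segment between them gives

$$
D_y(t)=D_y(s)+J\,(s-t),\qquad J=\int_0^1\dot L\bigl(t+u(s-t)\bigr)\,\mathrm du.
$$

As $s$ is interior to $\Theta$, we have $G_y(s)D_y(s)=0$. Multiplication by $G_y(s)$ therefore yields

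$$
G_y(s)\,D_y(t)=G_y(s)\,J\,(s-t).
$$

By (A.1), $G_y(s)\to\dot L_0^T\Omega_0$ and $J\to\dot L_0$, uniformly in $s$ and $t$. Thus $G_y(s)J$ tends to the invertible matrix $H$, and

$$
s-t=\bigl(H^{-1}+o(1)\bigr)\,G_y(s)\,D_y(t), \tag{A.3}
$$

where the matrix $o(1)$ tends to zero uniformly in $s$ and $t$.

*Expansion.* Take $t=\theta_0$ in (A.3). Then $D_y(t)=y-y_0$, so

$$
s-\theta_0=\bigl(K+o(1)\bigr)(y-y_0).
$$

This is (2.1), for every minimizer $s$.

*Uniqueness.* Now let $t$ be a minimizer too. Then $G_y(t)D_y(t)=0$, so in (A.3) we may replace $G_y(s)$ by $G_y(s)-G_y(t)$. The entries of (A.2) are sums of products of bounded Lipschitz functions. Hence $G_y$ has a Lipschitz constant $C$ on $B$ that is the same for all $y$ with $\|y-y_0\|\le1$. By (A.1), for all $y$ in a sufficiently small open neighbourhood $U$ of $y_0$,

$$
\|s-t\|\le\bigl(\|H^{-1}\|+1\bigr)\,C\,\|s-t\|\,\|D_y(t)\|\le\tfrac12\|s-t\|.
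$$

Therefore $s=t$, and $\phi$ is well defined on $U$.

Finally, the graph of $\phi$ is the set of $(y,s)\in U\times B$ such that $f_y(s)\le f_y(\theta)$ for all $\theta\in B$. This set is closed in $U\times B$, and $B$ is compact, so $\phi$ is continuous. $\square$

*Proof of Theorem 2.1.* The events $E_n=\{\widehat L_{n,k}\in U\}$ have probability tending to one. On $E_n$, the minimizer exists, is unique, and equals $\phi(\widehat L_{n,k})$. Since $\phi$ is continuous and $\phi(y_0)=\theta_0$, the estimator is measurable and consistent. $\square$

*Proof of Theorem 2.2.* By (2.1), on $E_n$,

$$
\bigl\|\sqrt k\,(\widehat\theta_{n,k}-\theta_0)-KZ_n\bigr\|=o_p(1)\,\|Z_n\|.
$$

The right-hand side is $o_p(1)$ because $Z_n$ converges in distribution. Since $\mathbb P(E_n)\to1$, this proves the expansion, and Slutsky's lemma gives the limit $\mathcal N_p(0,K\Sigma(\theta_0)K^T)$. $\square$

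## References

Donald, S. G. and W. K. Newey (2000). A jackknife interpretation of the continuous updating estimator. *Economics Letters* 67, 239–243.

Drees, H. and X. Huang (1998). Best attainable rates of convergence for estimators of the stable tail dependence function. *Journal of Multivariate Analysis* 64, 25–47.

Dudek, E. and K. Holly (1994). Nonlinear orthogonal projection. *Annales Polonici Mathematici* 59, 1–31.

Einmahl, J. H. J., A. Kiriliouk, A. Krajina and J. Segers (2016). An M-estimator of spatial tail dependence. *Journal of the Royal Statistical Society, Series B* 78, 275–298.

Einmahl, J. H. J., A. Kiriliouk and J. Segers (2018). A continuous updating weighted least squares estimator of tail dependence in high dimensions. *Extremes* 21, 205–233. arXiv:1601.04826.

Federer, H. (1959). Curvature measures. *Transactions of the American Mathematical Society* 93, 418–491.

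Ferguson, T. S. (1958). A method of generating best asymptotically normal estimates with application to the estimation of bacterial densities. *Annals of Mathematical Statistics* 29, 1046–1062.

Forneron, J.-J. and L. Zhong (2023). Convexity not required: estimation of smooth moment condition models. arXiv:2304.14386.

Hansen, L. P. (1982). Large sample properties of generalized method of moments estimators. *Econometrica* 50, 1029–1054.

Kiriliouk, A. (2018). Hypothesis testing for tail dependence parameters on the boundary of the parameter space. arXiv:1708.07019.

Leobacher, G. and A. Steinicke (2020). Existence, uniqueness and regularity of the projection onto differentiable manifolds. arXiv:1811.10578.

Newey, W. K. and D. McFadden (1994). Large sample estimation and hypothesis testing. In *Handbook of Econometrics*, Volume IV, Chapter 36. Elsevier.

Pakes, A. and D. Pollard (1989). Simulation and the asymptotics of optimization estimators. *Econometrica* 57, 1027–1057.

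Taylor, W. F. (1953). Distance functions and regular best asymptotically normal estimates. *Annals of Mathematical Statistics* 24, 85–92.
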